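\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{Tracking the Influence of Every Vertex in Growing Independent Cascade Networks in Sublinear Update Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The most influential individuals of an evolving network can be tracked with relative error by maintaining a sample of reverse reachable (RR) sets. Under the independent cascade (IC) model this can cost $\Omega(n)$ time per update on a network with $n$ vertices. When edges may be deleted, nearly linear update time is unavoidable under the Strong Exponential Time Hypothesis. We show that growing networks escape this barrier. For every directed network and every fixed stream of edge insertions and weight increases, we maintain a $(1\pm\epsilon)$-approximation of the influence of \emph{every} vertex in $\tilde O(n^{2/3}/\epsilon^2)$ expected amortized time per update. One structure answers top-$k$ queries for all $k$, and it estimates the influence of any seed set with relative error. The key is an identity that pairs an RR set with an independent sample of the weakly influential part of the network, and asks whether the RR set blocks all routes out of that part. It recovers the accuracy of $\tilde O(n)$ RR sets from $\tilde O(n^{2/3})$ of them, and the resulting estimator changes little as edges arrive.
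\end{abstract}

\section{Introduction}

Many applications rank the users of a social network by their individual influence. A service that suggests accounts to follow, for example, must compare ordinary users as well as celebrities. Individual influences range from $1$ to $n$, so an absolute error suited to the top of the ranking makes the rest of it meaningless. What is needed is a small relative error, maintained while the network changes.

Yang \textit{et al.}~\cite{yang2018} formulated this task and solved it with a sample of reverse reachable (RR) sets. Their sample has $\tilde\Theta(n/(\epsilon^2I^k))$ members, where $I^k$ is the $k$-th largest influence. They observe that this is nearly the fewest RR sets from which $I^k$ can be estimated by counting. The difficulty is that the \emph{number} of RR sets is dictated by the least influential vertex of interest, while their \emph{size} is dictated by the most influential ones. The amortized update time can therefore be $\Omega(n)$. On a sparse network, this is the cost of reading the whole network after every update.

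Under the independent cascade (IC) model with edge deletions, this cost is essentially unavoidable. That follows from a reduction of Peng~\cite{peng}, assuming the Strong Exponential Time Hypothesis (SETH). Many networks only grow, however, such as citation networks and networks of accumulated interactions. For them, Peng gave a fast algorithm for influence maximization. Its error is measured against the optimal seed set, so it says little about less influential vertices. To our knowledge, no sublinear update time was known for relative-error top-$k$ tracking with general $k$ under the IC model.

In this paper we obtain such a bound for all vertices at once. Consider an arbitrary directed network built by $m$ edge insertions and weight increases. With high probability, our algorithm holds a $(1\pm\epsilon)$-approximation of the influence of every vertex after every update. Its expected total time is
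\[
\tilde O\big((m+n/\epsilon)\,n^{2/3}\epsilon^{-2}\big).
\]
A top-$k$ query, with $k$ chosen at query time, is answered with 100\% recall and relative error $4\epsilon$, in $O(\log n)$ time plus the size of the answer. The influence of a seed set $S$ is estimated in $\tilde O(|S|\,n^{2/3}\epsilon^{-2})$ time. We assume nothing about degrees, weights, cycles or the depth of cascades.

The algorithm calls a vertex high if its influence is at least about $n^{1/3}$, and low otherwise. For high vertices, $\tilde O(n^{2/3})$ RR sets suffice. A low vertex may owe most of its influence to rare cascades that pass through high vertices. It is tempting to simulate such a cascade until it meets a high vertex and to finish it with the stored RR sets. This is biased by a constant factor, because the cascade can return to edges that were already tried. Our main technical contribution is an exact replacement for this step (Lemma~\ref{lem:identity}), together with proofs that it has small variance and is cheap to maintain.

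Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:pre} fixes the model and gives two inequalities on random subgraphs. Section~\ref{sec:track} presents and analyzes the algorithm, Section~\ref{sec:query} treats queries, and Section~\ref{sec:con} concludes. Proofs are in the Appendix.

\section{Related Work}\label{sec:related}

\subsection{Influence Computation in Static Networks}

Computing influence under the IC model~\cite{kkt} is \#P-hard~\cite{cww}. Borgs \textit{et al.}~\cite{borgs} introduced RR sets for influence maximization. Seddighin~\cite{seddighin} and Zhang~\cite{zhang} recently obtained nearly linear time for every seed budget. These algorithms need not estimate small influences accurately. The sketches of Cohen \textit{et al.}~\cite{cohen97,skim} give relative error for every seed set, but with respect to a given list of sampled graphs, and their cost grows with the length of that list.

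Influence estimation is closely related to two-terminal reliability. Feng, Fu and Guo~\cite{ffg} approximate the latter on a static directed graph in $\tilde O(nm/\epsilon^2)$ time. They reuse the work spent on likely vertices to reach unlikely ones, an idea that also appears in bidirectional PageRank estimation~\cite{fastppr}. Our division into high and low vertices follows this idea. No static algorithm settles the tracking problem, since rerunning it costs $\Omega(m)$ per update.

\subsection{Tracking Influential Vertices with Quality Guarantees}

Ohsaka \textit{et al.}~\cite{ohsaka} and Yang \textit{et al.}~\cite{yang2017} showed how to update RR sets when a network changes. The latter work tracks influential individuals with absolute error $\epsilon n$. The relative-error algorithm of~\cite{yang2018} is the closest to ours, and we compare with it in Section~\ref{sec:query}. We borrow from it the use of a separate sample to steer the algorithm. Peng~\cite{peng} maintains a $(1-1/e-\epsilon)$-approximate $k$-seed set of a growing network in $k\cdot\mathrm{poly}(\log n,1/\epsilon)$ amortized time. He also shows that $n^{1-o(1)}$ time is needed under SETH when deletions are allowed.

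\subsection{Percolation Inequalities}

Kozma and Nitzan~\cite{kn} conjectured a gluing inequality for undirected percolation, which has since been proved (see~\cite{knproof} and its references). Lemma~\ref{lem:glue} is a version for directed graphs that loses a logarithmic factor. Its proof uses a harmonic sum, as in the analysis of min-hash sketches~\cite{cohen97}. Lemma~\ref{lem:depth} is a standard argument in the style of Hammersley~\cite{hammersley}, with the maximum over subgraphs used by Kozma and Nachmias~\cite{knach}. We prove both lemmas in full.

\section{Preliminaries}\label{sec:pre}

Table~\ref{tab:notation} collects the main symbols.

\begin{table}[t]
\centering
\begin{tabular}{|c|p{56mm}|}
\hline
Notation & Description\\ \hline
$I(S)$, $I_v$ & Influence of a set $S$, of a vertex $v$\\ \hline
$I^k$ & The $k$-th largest individual influence\\ \hline
$p(S)$, $p_v$ & Probability that $S$, or $v$, reaches the sink\\ \hline
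$\lambda$ & $\log_2((m+n)/(\epsilon\delta))$; $\tilde O$ hides powers of $\lambda$\\ \hline
$\eta$, $\Lambda$, $\theta$ & $\eta=\epsilon/n$, $\Lambda=\lceil n^{1/3}\rceil$, $\theta=\eta\Lambda$\\ \hline
$a$, $b$ & $a=\lceil\Lambda/\epsilon\rceil$ RR sets and $b=\Lambda$ probes per batch\\ \hline
$Z(R,B)$ & The vertices blocked by RR set $R$ in probe $B$\\ \hline
\end{tabular}
\caption{Main symbols.}
\label{tab:notation}
\end{table}

\subsection{The IC Model on a Growing Network}

A network is a loopless directed multigraph on a set $V$ of $n\ge2$ vertices. An edge $e=(y,x)$ has \emph{tail} $y$, \emph{head} $x$ and weight $w_e\in(0,1]$. Each edge is \emph{live} with probability $w_e$, independently of the others. The influence $I(S)$ of a nonempty set $S\subseteq V$ is the expected number of vertices of $V$ reachable from $S$ by live edges~\cite{kkt}.

The network starts without edges and receives $m$ insertions, one at a time. The edges of an initial network are simply the first insertions. Raising a weight from $w$ to $w+\Delta$ is equivalent to inserting a parallel edge of weight $\Delta/(1-w)$, so weight increases are covered too.

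The stream is arbitrary and unknown in advance, but it does not depend on the random choices of the algorithm. We assume that $m$ is known; otherwise one restarts whenever $m+n$ doubles. We fix $\epsilon,\delta\in(0,\frac12]$. Arithmetic operations and uniform draws from $[0,1]$ take unit time.

\subsection{Polling with a Sink}\label{sec:poll}

Add a sink $t$, and an edge $(u,t)$ of weight $\eta=\epsilon/n$ for each $u\in V$. These $n$ edges are inserted first, so time runs over $\tau=0,\dots,m+n$ and the actual stream begins after time $n$. Let $p(S)$ be the probability that $S$ reaches $t$.

If $S$ reaches $c$ vertices of $V$, it reaches $t$ with probability $1-(1-\eta)^c$, which lies between $\eta c-(\eta c)^2/2$ and $\eta c$. Hence, from time $n$ on,
\begin{equation}\label{eq:sink}
(1-\tfrac{\epsilon}{2})\,\eta I(S)\le p(S)\le\eta I(S),\qquad \eta\le p(S)\le\epsilon .
\end{equation}
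The upper bounds hold at all times. A simple path from $x$ uses no edge into $x$, so every edge $e=(y,x)$ satisfies
\begin{equation}\label{eq:edge}
w_e\,p_x\le p_y .
\end{equation}

An \emph{RR set} $R$ is the set of vertices that reach $t$ in one sample of the live edges. It is easy to maintain. An edge $e$ is \emph{examined} once, as soon as it is present and its head is in $R$. We then draw a uniform number $U_e$. If $U_e\le w_e$, the tail of $e$ joins $R$. We regard the numbers $U_e$ as part of the RR set.

\subsection{Gluing and Depth Inequalities}

Both lemmas hold in any directed multigraph with independent live edges. The first says that a set that is unlikely to reach $t$ is also unlikely to reach any vertex that is well connected to $t$.

\begin{lemma}\label{lem:glue}
For nonempty vertex sets $S$ and $D$,
\[
\Pr\{S\text{ reaches }D\}\cdot\min_{x\in D}p_x\le(1+\ln|D|)\,p(S).
\]
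\end{lemma}

The second says that cascades among vertices of small influence are shallow.

\begin{lemma}\label{lem:depth}
Suppose that every vertex has influence at most $\Gamma$, an integer. For every vertex $v$ and integer $j\ge0$, the probability that some vertex is at finite distance at least $2\Gamma j$ from $v$ in the graph of live edges is at most $2^{-j}$.
\end{lemma}

\section{Tracking All Individual Influences}\label{sec:track}

\subsection{Algorithm}\label{sec:alg}

Let $\Lambda=\lceil n^{1/3}\rceil$ and $\theta=\eta\Lambda$. Let $c_0$ be a large absolute constant.

\smallskip\noindent\textbf{High and low vertices.}
We keep a \emph{signal sample} of $\lceil c_0\lambda/\theta\rceil$ RR sets, independent of everything else. Let $\tilde p_x$ be the fraction of them that contain $x$. A vertex $x$ is \emph{high} if $\tilde p_x\ge\theta$, and \emph{low} otherwise. The sink is high. For high $x$, let $h_x$ be the largest power of two that is at most $\tilde p_x/\theta$. For low $x$, let $h_x=1$. As the network grows, high vertices stay high and $h_x$ never decreases.

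Consider an edge $e=(y,x)$ with a low tail. It is an \emph{inner edge} if $x$ is low and an \emph{exit} if $x$ is high. We factor its weight as $w_e=q_es_e$, where
\[
q_e=\min\{1,w_eh_x\},\qquad s_e=\max\{w_e,1/h_x\}.
\]
An inner edge has $q_e=w_e$ and $s_e=1$. An RR set $R$ \emph{covers} $e$ if $x\in R$ and $U_e\le s_e$. The factoring makes every exit about equally likely to be covered, however influential its head is.

\smallskip\noindent\textbf{Probes and blocking.}
A \emph{probe} $B$ assigns an independent uniform number $U'_e$ to each edge with a low tail. The edge is \emph{open} in $B$ if $U'_e\le q_e$. A \emph{route} is a walk of open edges that consists of zero or more inner edges followed by one exit.

Given an RR set $R$, an edge is \emph{passable} if it is not covered and its tail is not in $R$. A route is \emph{free} if all its edges are passable. For a nonempty set $S$ of low vertices, we say that $R$ \emph{blocks} $S$ in $B$ if both of the following hold:
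\begin{itemize}
\item some route of $B$ starts in $S$;
\item either $S\cap R\ne\emptyset$, or no free route starts in $S$.
\end{itemize}
In particular, a single vertex is blocked exactly when it has a route but no free route. Let $Z(R,B)$ be the set of blocked vertices.

\smallskip\noindent\textbf{The estimate.}
A \emph{batch} consists of $a=\lceil\Lambda/\epsilon\rceil$ RR sets and $b=\Lambda$ probes, all independent. If $S$ contains a high vertex, let $Y(S)$ be the fraction of the $a$ RR sets that meet $S$. Otherwise, let $Y(S)$ be the fraction of the $ab$ pairs $(R,B)$ in which $R$ blocks $S$.

We keep $\lceil c_0\lambda\rceil$ groups, each of $\lceil c_0\Lambda\lambda/\epsilon^2\rceil$ independent batches. To obtain the estimate $\hat I(S)$, we average $Y(S)$ within each group, take the median over the groups, and divide by $\eta$. After each insertion, the algorithm updates the signal sample, the batches and the sets $Z(R,B)$. It keeps the vertices sorted by $\hat I_v$.

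\subsection{Analysis of Sample Size}

We first show that the signal sample classifies the vertices correctly, up to constant factors.

\begin{lemma}\label{lem:signal}
With probability at least $1-2^{-\Omega(c_0\lambda)}\ge1-\delta/2$, the following hold after every insertion.
\begin{enumerate}
\item Every low $x$ has $p_x\le4\theta$ and $I_x\le8\Lambda$.
\item Every high $x$ has $\theta h_x/2\le p_x\le4\theta h_x$.
\item An independent RR set covers any given inner edge or exit with probability at most $4\theta$, and any given exit with probability at least $\theta/2$.
\end{enumerate}
\end{lemma}

In the remaining lemmas we fix an outcome of the signal sample with these properties. The classes of the vertices and the numbers $h_x$, $q_e$ and $s_e$ are then deterministic functions of time.

The next lemma is the heart of the method. To reach the sink, a set of low vertices must leave the low part of the network. So $p(S)$ is the probability of leaving, minus the probability of leaving without reaching the sink. Both terms can be evaluated on a probe that is independent of the RR set.

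\begin{lemma}\label{lem:identity}
Let $S$ be a nonempty set of low vertices. If the RR set $R$ and the probe $B$ are independent, then
\[
\Pr\{R\text{ blocks }S\text{ in }B\}=p(S).
\]
\end{lemma}

\noindent\textbf{Remark.}
It would be simpler to ask whether \emph{some} route ends in a covered exit, but that estimator is biased. Let $v$ and $x$ each have an edge of small weight $\pi$ to $t$. Let $(v,x)$ have weight $\frac12$ and $(x,v)$ have weight $1$. To first order, $p_x=2\pi$ and $p_v=\frac32\pi$. If $x$ is high and $v$ is low, the simpler estimator has mean $\pi+\frac12\cdot2\pi=2\pi$, because it gives the edge $(v,t)$ a second chance.

\smallskip
The $ab$ pairs of a batch are dependent, and the variance of $Y(S)$ has three parts. Lemma~\ref{lem:glue} limits the effect of a single RR set. Lemma~\ref{lem:depth} limits the effect of a single probe. The third part is ordinary sampling noise over the pairs. Our choice of $\Lambda$ balances the three.

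\begin{lemma}\label{lem:var}
At every time $\tau\ge n$, every nonempty $S\subseteq V$ satisfies $\E[Y(S)]=p(S)$ and $\mathrm{Var}[Y(S)]=O(\Lambda\lambda)\,p(S)^2$.
\end{lemma}

\begin{theorem}\label{th:accuracy}
With probability at least $1-\delta$, after every update of the stream, $|\hat I_v-I_v|\le\epsilon I_v$ holds for every $v\in V$.
\end{theorem}

\subsection{Maintaining the Blocked Sets Dynamically}\label{sec:ds}

There are $\tilde\Theta(n)$ pairs in total for constant $\epsilon$, so an update cannot visit them all. Moreover, blocking is not monotone: new edges create free routes, and growing RR sets destroy them. We keep three indexes in each batch:
\begin{itemize}
\item for each vertex, the RR sets that contain it;
\item for each edge with a low tail, the RR sets that cover it;
\item for each probe $B$ and low vertex $v$, the RR sets $R$ with $v\in Z(R,B)$.
\end{itemize}

An insertion is processed as a sequence of small changes. Each edge stores its type and its values $q_e,s_e$, and these are updated one edge at a time. An edge counts as covered only after it has been examined. A vertex counts as low until its promotion has been processed.

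Each probe stores a set of \emph{active} edges and a set $Q$ of vertices. We write $Z$ for $Z(R,B)$ and preserve the following invariant.
\begin{enumerate}
\item[(a)] Every active edge is open, and it is an exit or has its head in $Q$.
\item[(b)] $Q$ is the set of low vertices with a route of active edges.
\item[(c)] $Z$ is the set of vertices in $Q$ with no free route of active edges.
\end{enumerate}

Three procedures act on one pair $(R,B)$, and a fourth acts on one probe. In each, $e=(y,x)$.

\smallskip\noindent\textsc{Release}$(y)$.
Remove $y$ from $Z$. For each active, passable inner edge $(u,y)$, call \textsc{Release}$(u)$ if $u\in Z$.

\smallskip\noindent\textsc{Test}$(e)$.
If $e$ is active and passable, $y\in Z$, and either $e$ is an exit or $x\notin Z$, call \textsc{Release}$(y)$.

\smallskip\noindent\textsc{Refresh}$(y)$, for $y\in Q$.
Find the set $W$ of vertices that reach $y$ by active inner edges, including $y$. Add $W$ to $Z$. Call \textsc{Test} on every edge with its tail in $W$.

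\smallskip\noindent\textsc{Activate}$(e)$.
Mark $e$ active. If $y\in Q$, call \textsc{Test}$(e)$ for each $R$ with $y\in Z(R,B)$, and stop. Otherwise add $y$ to $Q$. Put $y$ into $Z(R,B)$ for each $R$ that contains $y$, or covers $e$, or, when $e$ is inner, has $x\in Z(R,B)$. Then activate all open inner edges into $y$.

\smallskip
A new edge $e^*$ is processed in five steps.
\begin{enumerate}
\item Update the signal sample.
\item For each vertex $x$ that has become high, take its incoming inner edges one at a time. Relabel each as an exit, and activate it in every probe where it is open. Then remove $x$ from all sets $Q$ and $Z$, and discard the probe and covering data of the edges leaving $x$.
\item For each $x$ whose $h_x$ has increased, take the exits $e$ into $x$ one at a time. Update $s_e$. For each RR set that stops covering $e$, call \textsc{Test}$(e)$ with every probe of its batch. Update $q_e$, and activate $e$ in every probe where it has become open.
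\item Add $e^*$. If its tail is low, draw $U'_{e^*}$ in every probe. Activate $e^*$ wherever it is open and is an exit or has its head in $Q$.
\item Update the RR sets of the batches as in Section~\ref{sec:poll}. When an examined edge $e=(y,x)$ becomes covered while $y\notin R$, call \textsc{Refresh}$(y)$ with each probe of the batch in which $e$ is active. When a low vertex $y$ joins $R$, call \textsc{Refresh}$(y)$ with each probe of the batch in which $y\in Q$.
\end{enumerate}

\begin{lemma}\label{lem:correct}
After each insertion, every stored set $Z(R,B)$ is the set of vertices blocked by $R$ in $B$.
\end{lemma}

The expensive procedure is \textsc{Refresh}. For one pair and a vertex $v$, let $N_v$ count the calls of \textsc{Refresh} whose set $W$ contains $v$, over the whole stream. Add one if \textsc{Activate} ever puts $v$ into $Z$. The next bound depends neither on the degrees nor on the length of the stream.

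\begin{lemma}\label{lem:visits}
For every pair and every vertex $v$, $\E[N_v]\le128\,\theta\Lambda$.
\end{lemma}

Since $ab\theta=O(1)$, a batch does only $O(\Lambda)$ such work per vertex in expectation. This matches the cost of storing its $\Lambda$ probes.

\begin{theorem}\label{th:time}
The algorithm maintains all estimates $\hat I_v$, in sorted order, in expected total time
\[
O\big((m+n/\epsilon)\,n^{2/3}\epsilon^{-2}\lambda^4\big).
\]
For $m\ge n/\epsilon$, the expected amortized update time is $\tilde O(n^{2/3}/\epsilon^2)$.
\end{theorem}

\section{Top-$k$ and Seed Set Queries}\label{sec:query}

\subsection{Top-$k$ Individuals}

Let $\hat I^k$ be the $k$-th largest estimate. A top-$k$ query returns all vertices $v$ with $\hat I_v\ge\frac{1-\epsilon}{1+\epsilon}\hat I^k$.

\begin{corollary}\label{cor:topk}
With probability at least $1-\delta$, the following holds after every update and for every $k$. The answer contains all vertices with $I_v\ge I^k$, and each vertex in it has $I_v\ge(1-4\epsilon)I^k$. An answer with $k'$ vertices is found in $O(\log n+k')$ time.
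\end{corollary}

\noindent\textbf{Comparison to~\cite{yang2018}.}
The algorithm of~\cite{yang2018} has the same kind of guarantee for one fixed $k$. Consider a directed cycle on $n/2$ vertices with all weights $1$. Give each of the other $n/2$ vertices one edge of weight $1/n$ into the cycle. For $k>n/2$ we have $I^k=\frac32$, so that algorithm keeps $\Omega(n)$ RR sets with uniformly random roots. About half of them contain the whole cycle. It therefore spends $\Omega(n^2)$ time on $n$ insertions, whereas our bound is $\tilde O(n^{5/3})$ for constant $\epsilon$. Our bound gives no gain when $I^k\ge n^{1/3}$ throughout, since the sample of~\cite{yang2018} is then already small.

\smallskip\noindent\textbf{Remark.}
The restriction to growing networks cannot be dropped. With deletions, no algorithm achieves Theorem~\ref{th:accuracy} in total time $O((m+n)n^{1-c})$ for a constant $c>0$, unless randomized SETH fails. This is essentially Peng's lower bound~\cite{peng}, and we recall the reduction in the Appendix.

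\subsection{Seed Sets}

Whether $R$ blocks a set $S$ is determined by $S\cap R$, $S\cap Q$ and $S\cap Z(R,B)$. So the same structure answers queries about seed sets.

\begin{theorem}\label{th:sets}
Fix a nonempty $S\subseteq V$ and a time $\tau\ge n$. The estimate $\hat I(S)$ can be computed in expected time $O(|S|\,n^{2/3}\epsilon^{-2}\lambda^3)$, and $|\hat I(S)-I(S)|\le\epsilon I(S)$ with probability at least $1-\delta$.
\end{theorem}

\section{Conclusion}\label{sec:con}

We showed that all individual influences of a growing IC network can be tracked with relative error in sublinear amortized time. Under SETH this separates growing networks from fully dynamic ones, for every-vertex tracking on arbitrary directed graphs.

The result is theoretical. We have not run experiments, and the structure may use $\tilde O((m+n)n^{2/3})$ space for constant $\epsilon$. We also have no lower bound for growing networks. Whether the exponent $2/3$ can be lowered, perhaps to polylogarithmic update time, remains open.

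\section*{Appendix}

\noindent\textbf{Proof of Lemma~\ref{lem:glue}.}
Let $\omega$ and $\omega'$ be independent samples of the live edges, and let $R$ be the RR set of $\omega$. Explore $R$ as follows. Put $X_0=\emptyset$ and $z_1=t$. After revealing all edges into $X_i=\{z_1,\dots,z_i\}$, let $z_{i+1}$ be the first vertex outside $X_i$, in a fixed order, with a live edge into $X_i$. The process stops at some $T$ with $X_T=R$.

For any sample $\xi$ and vertex set $X$, let $\alpha(\xi,X)$ be the number of vertices of $D$ reachable from $S$ in $\xi$ by paths that contain no vertex of $X$. Define
\[
\varphi_i(\xi)=\frac{\alpha(\xi,X_{i-1})-\alpha(\xi,X_i)}{\alpha(\xi,X_{i-1})},
\]
and set $\varphi_i(\xi)=0$ if the denominator vanishes or $i>T$.

The event $i\le T$ and the sets $X_{i-1},X_i$ are determined by the edges of $\omega$ into $X_{i-1}$. Given these, the other edges of $\omega$ have the same law as those of $\omega'$. The function $\varphi_i$ reads only those other edges of its argument. Hence
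\begin{equation}\label{eq:swap}
\E\sum_i\varphi_i(\omega)=\E\sum_i\varphi_i(\omega').
\end{equation}

For integers $r\ge r'\ge0$ with $r>0$ we have $(r-r')/r\le\sum_{j=r'+1}^{r}1/j$. So $\sum_i\varphi_i(\omega)\le1+\ln|D|$. This sum is zero unless $S$ reaches some $z_i$ in $\omega$, in which case $S$ reaches $t$. The left side of~\eqref{eq:swap} is therefore at most $(1+\ln|D|)\,p(S)$.

Let $A$ be the set of vertices of $D$ that $S$ reaches in $\omega'$. If $A\neq\emptyset$, all denominators for $\omega'$ are at most $|A|$, so
\[
\sum_i\varphi_i(\omega')\ge\frac{|A|-\alpha(\omega',R)}{|A|}\ge\frac{|A\cap R|}{|A|}.
\]
Given $\omega'$, the last ratio has expectation at least $\min_{x\in D}p_x$. So the right side of~\eqref{eq:swap} is at least $\Pr\{A\ne\emptyset\}\min_{x\in D}p_x$. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:depth}.}
For a vertex set $L$ and $v\in L$, consider the probability that some vertex is at finite distance at least $r$ from $v$ in the live subgraph induced by $L$. Let $f(r)$ be its maximum over all $L$ and $v$. It suffices to show that $f(r+2\Gamma)\le f(r)/2$.

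Fix $L$ and $v$, and let $F_d$ be the set of vertices at distance exactly $d$ from $v$. Since $\sum_d\E|F_d|\le\Gamma$, some $d\in\{1,\dots,2\Gamma\}$ has $\E|F_d|\le\frac12$. Let $X$ be the set of vertices at distance less than $d$. Reveal the edges with tails in $X$ by breadth-first search. This determines $X$ and $F_d$, and leaves the law of all other edges unchanged.

Suppose that $u$ is at finite distance at least $r+2\Gamma$ from $v$. A shortest path to $u$ passes through some $z\in F_d$ and avoids $X$ afterwards. So $u$ is at finite distance at least $r$ from $z$ in the live subgraph induced by $L\setminus X$. For each $z$, the conditional probability that such a $u$ exists is at most $f(r)$. A union bound gives probability at most $\E|F_d|\,f(r)\le f(r)/2$. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:signal}.}
Fix a vertex $x$ and a time. By Chernoff bounds, the following fails with probability $2^{-\Omega(c_0\lambda)}$: if $p_x<\theta/2$ then $\tilde p_x<\theta$, and otherwise $p_x/2\le\tilde p_x\le2p_x$. Take a union bound over all vertices and times.

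A low vertex then has $p_x\le4\theta$. From time $n$ on,~\eqref{eq:sink} gives $I_x\le2p_x/\eta\le8\Lambda$. Before that time, $I_x=1$. For a high vertex, $\theta h_x\le\tilde p_x<2\theta h_x$ gives part~2.

An edge $e=(y,x)$ with a low tail is covered with probability $s_ep_x=\max\{w_ep_x,\;p_x/h_x\}$. This is at most $4\theta$ by~\eqref{eq:edge} and parts 1 and 2. If $x$ is high, it is at least $\theta/2$ by part~2. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:identity}.}
Fix the time. Form a graph $G^*$ by replacing each exit $e=(y,x)$ with a new vertex $d_e$, an edge $(y,d_e)$ of weight $q_e$, and an edge $(d_e,x)$ of weight $s_e$. This does not change $p(S)$. Let $D$ be the set of new vertices. Let $\omega$ be a sample of $G^*$, and let $R^*$ be the set of vertices that reach $t$ in $\omega$.

The set $R^*$ has the same law as $R\cup\{d_e:R\text{ covers }e\}$. To see this, declare $(d_e,x)$ live if $U_e\le s_e$. In that case declare $(y,d_e)$ live if $U_e\le w_e$, and otherwise decide it by a fresh coin of bias $q_e$. The two halves are then independent and have the correct weights.

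A probe has the law of the inner edges and the edges $(y,d_e)$ in an independent sample $\omega'$ of $G^*$. A route is a live walk from a low vertex, stopped at its first vertex in $D$. It is free exactly when it avoids $R^*$.

Let $\mathcal A$ be the event that $S$ has a route in $\omega$. Every path from $S$ to $t$ passes through $D$, so
\[
p(S)=\Pr\{\mathcal A\}-\Pr\{\mathcal A,\ S\cap R^*=\emptyset\}.
\]
The first term is also the probability that $S$ has a route in $\omega'$.

For the second term, note that if $S\cap R^*=\emptyset$, then no vertex reachable from $S$ in $\omega$ lies in $R^*$. So every route from $S$ in $\omega$ avoids $R^*$. For a fixed set $\rho$, the event $R^*=\rho$ depends only on edges with heads in $\rho$. A route that avoids $\rho$ uses only edges with heads outside $\rho$. Given $R^*=\rho$, these edges have the same law in $\omega$ and in $\omega'$. So the second term equals
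\[
\Pr\{S\cap R^*=\emptyset,\ S\text{ has a free route in }\omega'\}.
\]
This event implies that $S$ has a route in $\omega'$. The difference of the two events is precisely that $R$ blocks $S$. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:var}.}
Write $p=p(S)$. Since $\Lambda^3\ge n$,
\begin{equation}\label{eq:par}
a\theta=ab\eta\ge\Lambda^2/n\ge1/\Lambda .
\end{equation}
If $S$ contains a high vertex, then $p\ge\theta/2$, and $Y(S)$ is a mean of $a$ independent indicators of mean $p$. Its variance is at most $p/a\le2\Lambda p^2$.

Now let $S$ consist of low vertices, and let $\Phi$ indicate that $R$ blocks $S$ in $B$. Lemma~\ref{lem:identity} gives $\E[Y(S)]=\E\Phi=p$. Two pairs are independent unless they share an RR set or a probe. Summing covariances gives
\[
\mathrm{Var}[Y(S)]\le\frac{\E\big[\E[\Phi|R]^2\big]}{a}+\frac{\E\big[\E[\Phi|B]^2\big]}{b}+\frac{p}{ab}.
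\]

\emph{First term.} For every $R$, $\E[\Phi|R]$ is at most the probability that $S$ has a route. This is the probability that $S$ reaches $D$ in $G^*$. By Lemma~\ref{lem:signal}, each vertex of $D$ reaches $t$ with probability at least $\theta/2$. Lemma~\ref{lem:glue} therefore gives
\[
\E[\Phi|R]\le2(1+\ln(m+n))\,p/\theta .
\]
Since $\E[\Phi|R]$ has mean $p$, the first term is $O(\lambda p^2/(a\theta))$. By~\eqref{eq:par} this is $O(\Lambda\lambda)\,p^2$.

\emph{Second term.} The open inner edges are a live-edge sample of the subgraph induced by the low vertices. All influences in that subgraph are at most $8\Lambda$. Let
\[
\ell=16\Lambda\lceil\log_2(n/\eta^2)\rceil=O(\Lambda\lambda).
\]
By Lemma~\ref{lem:depth} and a union bound, all finite distances in this sample are less than $\ell$, except with probability at most $\eta^2\le p^2$.

Suppose that they are. If $S$ has no route, then $\E[\Phi|B]=0$. Otherwise fix a route with at most $\ell$ edges. To block $S$, the RR set must meet $S$, or cover an edge of this route, or contain the tail of one. So $\E[\Phi|B]\le p+8\theta\ell$ by Lemma~\ref{lem:signal}. Using $\theta=\eta\Lambda\le\Lambda p$, we get
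\[
\E\big[\E[\Phi|B]^2\big]\le(p+8\theta\ell)\,p+p^2\le(2+8\Lambda\ell)\,p^2 .
\]
Dividing by $b=\Lambda$ gives $O(\Lambda\lambda)\,p^2$.

\emph{Third term.} By $p\ge\eta$ and~\eqref{eq:par}, it is at most $p^2/(ab\eta)\le\Lambda p^2$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{th:accuracy}.}
Condition on a signal sample that satisfies Lemma~\ref{lem:signal}. Fix a nonempty $S$ and a time $\tau\ge n$. By Lemma~\ref{lem:var} and Chebyshev's inequality, a group average lies within $\frac\epsilon2p(S)$ of $p(S)$ with probability at least $\frac34$. The groups are independent, so the median does too, except with probability
\[
2^{-\Omega(c_0\lambda)}\le\frac{\delta}{2n(m+n)} .
\]
In that case~\eqref{eq:sink} gives
\[
(1-\tfrac\epsilon2)^2I(S)\le\hat I(S)\le(1+\tfrac\epsilon2)I(S).
\]
Take a union bound over all singletons and times, and add the failure probability of Lemma~\ref{lem:signal}. \hfill$\square$

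\medskip\noindent\textbf{Proof of Lemma~\ref{lem:correct}.}
We check that each small change preserves the invariant. Until the last paragraph, routes consist of active edges. Part (a) holds because only edges that satisfy it are activated, and a vertex leaves $Q$ only when no inner edge enters it. There are four kinds of change.

\emph{An edge $e=(y,x)$ is activated while $y\notin Q$.} By (a) and (b), no active inner edge enters $y$, and no other active edge leaves it. So only $y$ gains routes, and they all begin with $e$. None is free exactly when $y\in R$, or $e$ is covered, or $e$ is inner and $x\in Z$. This is the rule in \textsc{Activate}.

\emph{An edge $e=(y,x)$ with $y\in Q$ is activated, relabeled as an exit, or uncovered.} The set $Q$ is unchanged, because every new route passes through $y$. No vertex loses all its free routes, because relabeling only cuts routes short.

Suppose that some $v\in Z$ gains a free route. This route uses $e$, so $e$ is active and passable. If $e$ is inner, the part after the last use of $e$ was already a free route, so $x\notin Z$. The part before the first use of $e$ is a passable walk from $v$ to $y$. All its vertices lie in $Z$, since otherwise $v$ would have had a free route before. So \textsc{Test}$(e)$ calls \textsc{Release}$(y)$, which removes $v$. Conversely, every removed vertex has a free route. Uncovering an edge with $y\notin Q$ changes nothing, since that edge is not active.

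\emph{A promoted vertex $x$ is removed.} No inner edge enters $x$ any more, so no route of another vertex uses an edge leaving $x$.

\emph{A low vertex $y$ joins $R$, or an edge $e=(y,x)$ becomes covered.} Nothing changes if $y\notin Q$. Covering also changes nothing if $e$ is inactive or $y$ is already in $R$. In the remaining cases \textsc{Refresh}$(y)$ is called. Routes from vertices outside $W$ use no edge leaving $y$, so their status is unchanged.

After $W$ is added, $Z$ contains all blocked vertices, and \textsc{Test} and \textsc{Release} remove only vertices with free routes. Let $v\in W$ have a free route. Take the first edge of the route that is an exit or leaves $W$. The call of \textsc{Test} on this edge ensures that its tail is released. \textsc{Release} then proceeds backwards along the route to $v$.

Finally, when the insertion is complete, every open edge that is an exit or has its head in $Q$ is active. By backward induction along a route, all routes consist of active edges. So (b) and (c) give the claim. \hfill$\square$

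\medskip\noindent\textbf{Proof of Lemma~\ref{lem:visits}.}
Let $\tau_v$ be the last time after which $v$ is still low. Let $C$ be the set of vertices of $V$ reachable from $v$, in the network at time $\tau_v$, by edges with $U'_e\le w_e$. For this definition, imagine that $U'_e$ is drawn for every edge. By Lemma~\ref{lem:signal}, $\E|C|\le8\Lambda$.

Suppose that $v$ counts as low and reaches $y$ by active inner edges. Then $y\in C$. This also holds during step~2 at time $\tau_v+1$, because the new edge is added only in step~4. We bound three contributions to $N_v$.

\emph{Calls caused by a low vertex $y$ joining $R$.} The vertex $y$ joins $R$ while low with probability at most $4\theta$, independently of $C$. These calls contribute at most $4\theta\,\E|C|$.

\emph{Calls caused by covering.} Fix $y$, an edge $e$ leaving $y$, and a time $\tau$ after which $y$ is low. Let $\mathcal E_{e,\tau}$ be the event that the RR set examines $e$ at time $\tau$ while $y\notin R$. A call for $e$ at time $\tau$ with $v\in W$ requires the four events
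\[
\mathcal E_{e,\tau},\qquad U_e\le s_e,\qquad U'_e\le q_e,\qquad y\in C,
\]
where $s_e$ and $q_e$ are taken at time $\tau$.

These events are independent. Indeed, the RR set evolves independently of the probe, and $\mathcal E_{e,\tau}$ is decided before $U_e$ is drawn. Also, the event $y\in C$ does not depend on edges leaving $y$. Since $s_eq_e=w_e$, their joint probability is $\Pr\{\mathcal E_{e,\tau}\}\,w_e\Pr\{y\in C\}$.

Now $\Pr\{\mathcal E_{e,\tau}\}\,w_e$ is the probability that $y$ joins $R$ through $e$ at time $\tau$. A vertex joins only once, so these probabilities sum to at most $4\theta$ over all such $e$ and $\tau$. Summing over $y$ gives a contribution of at most $4\theta\,\E|C|$.

\emph{Entry into $Q$.} The vertex $v$ enters $Q$ at most once, during steps 2--4 at some time $\tau$. The set $Q$ and the active edges do not depend on the RR sets of the batch. So the probe determines this moment, and a shortest route from $v$ at this moment. The tails of the route are distinct and lie in $C$, so it has at most $|C|$ edges.

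At this moment the RR set is as it was after time $\tau-1$, except that it may cover fewer edges. All tails of the route were low after time $\tau-1$. By Lemma~\ref{lem:signal}, each edge of the route fails to be passable with probability at most $8\theta$. The contribution is at most $8\theta\,\E|C|$.

In total, $\E[N_v]\le16\theta\,\E|C|\le128\,\theta\Lambda$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{th:time}.}
Condition on a signal sample that satisfies Lemma~\ref{lem:signal}. We count the expected number of dictionary operations in one batch. Let $\deg(v)$ be the final number of edges at $v$, so that $\sum_v\deg(v)=O(m+n)$. Note that $ab\theta\le2\Lambda^3/n\le16$, and that each $h_x$ takes $O(\lambda)$ values.

\emph{RR sets.} Using the index, an edge is examined only by the RR sets that contain its head. There are $a$ of them for an edge into the sink. For any other edge their expected number is at most $a\epsilon=O(\Lambda)$, by~\eqref{eq:sink}. The cost is $O((m+n/\epsilon)\Lambda)$.

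\emph{Probes.} Apart from work on pairs, each probe handles each edge $O(\lambda)$ times. The cost is $O((m+n)\Lambda\lambda)$.

\emph{Scanning the probes.} We scan all $b$ probes when a low vertex joins an RR set, and when an edge becomes covered or uncovered. For a given RR set, each of these happens at most once per vertex or edge, since $s_e$ never increases. A vertex joins while low with probability at most $4\theta$. An edge $(y,x)$ becomes covered with probability at most $4\theta$ for each value of $h_x$. The cost is $O((m+n)\,ab\theta\lambda)=O((m+n)\lambda)$. The same bound covers reading the covering lists in step~3, since each has expected length at most $4a\theta$.

\emph{Work on pairs.} A call of \textsc{Refresh} costs $O(\sum_{v\in W}\deg(v))$, apart from the calls of \textsc{Release}. A call \textsc{Release}$(v)$ costs $O(\deg(v))$, apart from its recursive calls. We charge it to the last time $v$ was put into $Z$, and we charge removals in step~2 in the same way.

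Each edge $(y,x)$ is activated at most twice in a probe, once as an inner edge and once as an exit. If $y\notin Q$, the work is proportional to the number of sets $Z$ that receive $y$. If $y\in Q$, it is proportional to the number of sets $Z$ that contain $y$. Both numbers are at most the sum of $N_y$ over the pairs of this probe.

So a pair costs $O(\sum_v\deg(v)N_v)$. By Lemma~\ref{lem:visits}, all pairs together cost
\[
O((m+n)\,ab\theta\Lambda)=O((m+n)\Lambda).
\]

A batch therefore performs $O((m+n/\epsilon)\Lambda\lambda)$ operations in expectation. For each group and vertex $v$, we count the RR sets and the sets $Z$ that contain $v$. When a counter or the class of $v$ changes, we recompute $\hat I_v$ and move $v$ in a balanced search tree. This takes $O(\lambda)$ time, as does a dictionary operation. There are $O(\Lambda\lambda^2/\epsilon^2)$ batches, which gives the stated bound.

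The signal sample takes $O((\epsilon m+n)\lambda^2/\theta)$ expected time, which is smaller. Finally, for every outcome of the signal sample, the running time is at most a fixed polynomial in $(m+n)\lambda/\epsilon$. For large $c_0$, the outcomes that violate Lemma~\ref{lem:signal} therefore add only $O(1)$ to the expectation. \hfill$\square$

\medskip\noindent\textbf{Proof of Corollary~\ref{cor:topk}.}
On the event of Theorem~\ref{th:accuracy}, $(1-\epsilon)I^k\le\hat I^k\le(1+\epsilon)I^k$ for every $k$. If $I_v\ge I^k$, then $\hat I_v\ge(1-\epsilon)I^k\ge\frac{1-\epsilon}{1+\epsilon}\hat I^k$, so $v$ is returned. If $v$ is returned, then
\[
I_v\ge\frac{\hat I_v}{1+\epsilon}\ge\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^2I^k\ge(1-4\epsilon)I^k .
\]
The answer is a prefix of the maintained order and has at least $k$ vertices, which gives the query time. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{th:sets}.}
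The accuracy was shown in the proof of Theorem~\ref{th:accuracy}. For the time, consider one batch. We first compute the family $\mathcal M$ of RR sets that meet $S$. The expected cost is $O(|S|+\sum_{v\in S}ap_v)=O(|S|\Lambda)$ operations. If $S$ contains a high vertex, we are done.

Otherwise consider each probe $B$ with $S\cap Q\ne\emptyset$. The RR sets that block $S$ in $B$ are those in $\mathcal M$, together with those for which $S\cap Q\subseteq Z(R,B)$. We find the latter by intersecting the index lists of the vertices in $S\cap Q$, and count those outside $\mathcal M$. By Lemma~\ref{lem:identity}, the lists of a low vertex $v$ have expected total length $abp_v\le4ab\theta=O(1)$ over all probes. So the batch costs $O(|S|\Lambda)$ operations.

Multiply by the number of batches and by $O(\lambda)$ time per operation. Bad outcomes of the signal sample are handled as in the proof of Theorem~\ref{th:time}. \hfill$\square$

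\medskip\noindent\textbf{Remark on deletions.}
We use the following result, which originates in~\cite{arw} and is stated as Theorem~4.2 in~\cite{peng}. Let $\mathcal F$ and $\mathcal F'$ be families of $N$ nonempty sets over a universe of size $N^{o(1)}$. Under SETH, for a gap $g=2^{(\log N)^{1-o(1)}}$ and any constant $c>0$, no $O(N^{2-c})$-time algorithm distinguishes these two cases:
\begin{itemize}
\item $F'\subseteq F$ for some $F\in\mathcal F$ and $F'\in\mathcal F'$;
\item $|F\cap F'|<|F'|/g$ for all such pairs.
\end{itemize}

Replace each element by eight copies, and treat the members of $\mathcal F'$ of each size $s\ge8$ separately. All edges below have weight $1$. Create a vertex for each $F'$, with edges to its elements. Give each element its own hub, with edges to $N$ private leaves. Go through the sets $F\in\mathcal F$, and join exactly the elements of the current $F$ to their hubs. This uses $N^{1+o(1)}$ vertices and $N^{1+o(1)}$ updates.

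The vertex $F'$ has influence $1+s+(N+1)|F\cap F'|$, and every vertex of another kind has influence at most $N+2$. In the first case, the largest influence reaches $sN$ for some $s$ and $F$. In the second case, it is always at most $sN/4$ for large $N$. Estimates with $\epsilon=\frac12$ distinguish the two cases. So total time $O((m+n)n^{1-c})$ would contradict randomized SETH.

\end{document}
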